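# Gauge-Regularized Matrix Completion Cannot Beat the Nuclear-Norm Guarantee in the Worst Case Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Concave gauges of the singular values, such as the rank, the Schatten-*p* quasi norm and the logsum, are common regularizers for matrix completion. Their fast solvers are usually shown only to reach a critical point. We determine the best global guarantee available in polynomial time on worst-case data. For every concave gauge, the regularized objective can be brought down to the optimal value of a nuclear-norm problem with an explicit weight. Unless NP ⊆ BPP, this nuclear norm cannot be replaced by any concave gauge that is smaller at even one point. With a ridge term or two positive entry weights, the threshold is dilation of the gauge by the condition number κ, provided that its proximal map jumps from zero. For the Schatten-*p* gauge with 0 ≤ *p* < 1 this is the factor κ^(1−*p*). For weighted low-rank approximation, the optimal rank overhead is the ratio of the two weights. The main tool shows that, after a change of frames, a set of matrix entries can simulate an arbitrary linear constraint of fixed size.**

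***Index Terms*—Matrix completion, unitarily invariant gauge, weighted low-rank approximation, hardness of approximation.**

## I. Introduction

Matrix completion estimates a low-rank matrix from some of its entries. Concave penalties on the singular values are often preferred to the nuclear norm because they shrink large singular values less. Jia, Feng, Wang and Zhang [1] expressed such penalties as generalized unitarily invariant gauge (GUIG) functions $G_g$, which are infima over rank-one decompositions. They obtained a fast solver that converges to a critical point. It remained unknown how good a point this solver, or any other, can be guaranteed to find.

We study the objective

$$F_g(X)=f(X)+G_g(X),\qquad f(X)=\frac12\sum_{i,j}w_{ij}(X_{ij}-M_{ij})^2+\frac\mu2\|X\|_F^2 . \tag{1}$$

The input consists of $M$ and weights $w_{ij}\in\{w,1\}$. The rational numbers $0\le w<1$ and $\mu\ge0$ are fixed. The completion model of [1] is the case $w=\mu=0$. We measure an algorithm against a second gauge $h$, the *benchmark*, by asking for an $X$ with

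$$F_g(X)\le \inf_Z F_h(Z)+\varepsilon f(0). \tag{2}$$

The choice $h=g$ asks for global minimization, and a larger $h$ asks for less. Our contributions are the following.

First, for $w=\mu=0$ we determine all attainable benchmarks, assuming NP ⊄ BPP. They are the gauges with $h(x)\ge\theta x$ for all $x$, where $\theta=\inf_{x>0}\{g(x)/x+x/2\}$. Nuclear-norm minimization followed by one thresholding step is therefore optimal in this sense.

Second, when $\mu+w>0$ and the proximal map of $g$ jumps from zero, the benchmark $t\,g(x/t)$ is attainable exactly for $t\ge(\mu+1)/(\mu+w)$, under the same assumption. For weighted low-rank approximation with $w>0$, the exact rank overhead is $1/w$ unless P = NP.

Third, we prove a simulation theorem for entry sampling. Hardness proofs for sparse regression encode a problem in the design matrix. The loss in (1) has no design matrix, and its vector analogue separates into scalar problems. We show that the position of the entries relative to the singular vectors can take the place of a design matrix.

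**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_*$ is the nuclear norm. The map $\mathcal P_S$ keeps the entries in $S$ and sets the others to zero. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. The trace divided by the dimension is $\tau$. The curvature of $f$ lies between $L_0=\mu+w$ and $L=\mu+1$, and $\kappa=L/L_0$ when $L_0>0$.

## II. Related Work

### A. Guarantees and Hardness

Quadratic envelopes of low-rank penalties were developed in [3], [4], and concave penalties that keep the whole objective convex in [5]. Our upper bound is a short combination of these ideas with Soft-Impute [6]. Liu and Barber [7] match the best rank-$r$ loss with any rank above $(2\kappa-1)r$, and need only restricted curvature. Axiotis and Sviridenko [8] conjectured that linear dependence on $\kappa$ is necessary in sparse optimization. Lin, Mirrokni and Woodruff [9] excluded overhead $\kappa^{1-\gamma}$ for general sparse least squares under a small-set expansion hypothesis.

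For entrywise losses, Gillis and Glineur [10] proved that high-accuracy rank-one approximation is NP-hard. Constant relative error was excluded in [11] under a random 4-SAT hypothesis. Completion with relaxed rank was shown to be hard in [12], under a coloring conjecture, and in [13]. These results do not give a threshold that is matched by an algorithm.

### B. Sources of the Techniques

We encode label constraints by linear subspaces as in [14], [15], and tensorize nonnegative operators as in [16]. The simulation theorem is inspired by instantaneous nonlocal quantum measurement [17], in particular its implementation [18] through port-based teleportation [19]. Those protocols trust an auxiliary entangled state. Here the corresponding tensor factor belongs to the unknown matrix, so it must be verified while it is being used. Our proofs require no quantum theory.

## III. The Attainable Guarantees of GUIG Regularization

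### A. Gauges and Thresholds

**Definition 1.** *A gauge is a nonzero, concave, nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. We put $G_g(X)=\sum_i g(\sigma_i(X))$ and*

$$\theta_c(g)=\inf_{x>0}\Big\{\frac{g(x)}x+\frac{cx}2\Big\},\qquad g_t(x)=t\,g(x/t).$$

Examples are $\lambda x^p$ for $0\le p\le1$, with $0^0=0$, and the logsum $\lambda\log(1+x/\gamma)$. We assume that $G_g$ can be evaluated on rational matrices to additive error 1 in polynomial time. This holds for the examples with rational parameters.

**Lemma 1** ([1], [2]). *For every gauge, $G_g(\sum_i u_iv_i^T)\le\sum_i g(\|u_i\|\|v_i\|)$.*

This follows from Rotfel'd's inequality $G_g(A+B)\le G_g(A)+G_g(B)$. It identifies $G_g$ with the GUIG function. It also shows that the bilinear objective of [1] is at least $F_g(UV^T)$, so our lower bounds cover that model with any number of columns.

**Definition 2.** *A gauge $h$ is attainable if, for every fixed $\varepsilon>0$, some algorithm achieves (2) with probability at least $2/3$, in time polynomial in the input length and $\|M\|_F$.*

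In the upper bounds, SVDs and scalar minimizations are treated as exact operations.

### B. An Attainable Benchmark

Let $\psi$ be the convex envelope of $g(x)+Lx^2/2$ on $[0,\infty)$, and put $\bar g(x)=\psi(x)-Lx^2/2$. Define $\phi(x)=\theta_L(g)\,x$ if $L_0=0$, and $\phi(x)=\kappa\,\bar g(x/\kappa)$ if $L_0>0$.

**Algorithm 1** (relaxation and one thresholding step)

1. Set $X_0=0$. For $k=0,\dots,T-1$, let $X_{k+1}$ minimize $\langle\nabla f(X_k),X\rangle+\frac L2\|X-X_k\|_F^2+G_\phi(X)$.
2. Take an SVD $X_T=\sum_i\sigma_iu_iv_i^T$ and put $c_i=u_i^T\nabla f(X_T)v_i$.
3. Let $x_i$ minimize $c_i(x-\sigma_i)+\frac L2(x-\sigma_i)^2+g(x)$ over $x\ge0$. Return $\widehat X=\sum_ix_iu_iv_i^T$.

**Theorem 1.** *Let $h(x)=\theta_L(g)x$ if $L_0=0$, and $h=g_\kappa$ if $L_0>0$. For every $Z$,*

$$F_g(\widehat X)\le F_h(Z)+\frac{\|Z\|_F^2}{2T}.$$

*In particular, $h$ is attainable.*

*Proof.* See Appendix A-A. □

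### C. The Matching Lower Bound

**Theorem 2.** *Let $g,h$ be gauges with $\theta_{L_0}(h)<\theta_L(g)$. There is an $\varepsilon>0$ for which achieving (2) is NP-hard, even when $\|M\|_F$ is polynomially bounded. The reduction is deterministic if $w>0$ and randomized if $w=0$.*

The proof occupies Section IV. It places no restriction on the rank or the norm of the output.

**Corollary 1.** *Let $w=\mu=0$ and assume NP ⊄ BPP. A gauge $h$ is attainable if and only if $h(x)\ge\theta_1(g)\,x$ for all $x$.*

*Proof.* Since $\theta_0(h)=\inf_x h(x)/x$, Theorems 1 and 2 cover complementary cases. □

**Corollary 2.** *Let $L_0>0$, suppose that $\theta_L(g)<\lim_{x\downarrow0}g(x)/x$, and assume NP ⊄ BPP. Then $g_t$ is attainable if and only if $t\ge\kappa$.*

*Proof.* By concavity $g_t$ is nondecreasing in $t$, so Theorem 1 covers $t\ge\kappa$. The infimum defining $\theta_L(g)$ is attained at a positive point. Hence $\theta_{L_0}(g_t)=\theta_{tL_0}(g)<\theta_L(g)$ for $t<\kappa$. □

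The hypothesis on $g$ is the jump condition mentioned above. It holds for $\lambda x^p$ with $p<1$, and for the logsum when $\lambda>L\gamma^2$.

**Example 1.** For completion with $g(x)=\lambda\sqrt x$, the best benchmark is $\frac32\lambda^{2/3}\|Z\|_*$, and no constant multiple of $g$ is attainable. With a ridge term $\mu>0$, the benchmark $Cg$ is attainable exactly when $C\ge\sqrt{1+1/\mu}$. Both statements assume NP ⊄ BPP.

**Corollary 3.** *Let $\mu=0$ and $w>0$. Given $r$, consider finding $X$ with $f(X)\le\min_{\operatorname{rank}Z\le r}f(Z)+\varepsilon f(0)$. For every fixed $\varepsilon>0$, this can be done in polynomial time with $\operatorname{rank}X\le\lceil r/w\rceil$. For every $1\le t<1/w$, there is an $\varepsilon>0$ for which it is NP-hard with $\operatorname{rank}X\le tr$.*

*Proof.* See Appendix A-E. □

## IV. Entry Sampling Simulates Linear Constraints

### A. Mask Tests

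**Definition 3.** *A mask test on $\mathbb R^N$ consists of finitely many positive semidefinite row matrices $P_i$ with $\sum_iP_i=I$, finitely many positive semidefinite column matrices $Q_j$, and a relation $i\sim j$. We put $\Sigma=\sum_jQ_j$ and*

$$\operatorname{acc}(A)=\sum_{i\sim j}\langle A,P_iAQ_j\rangle,\qquad \operatorname{rej}(A)=\sum_{i\not\sim j}\langle A,P_iAQ_j\rangle .$$

Write $P_i=U_i^TU_i$ and $Q_j=V_j^TV_j$, and stack these factors into matrices $U$ and $V$. Let $S$ be the set of entries of $UAV^T$ in the blocks with $i\sim j$. Then $U^TU=I$, $V^TV=\Sigma$, and

$$\operatorname{acc}(A)=\|\mathcal P_S(UAV^T)\|_F^2,\qquad \operatorname{rej}(A)=\|\mathcal P_{S^c}(UAV^T)\|_F^2 . \tag{3}$$

**Theorem 3.** *Let $D$ be a power of two and let $\eta>0$. There are an integer $E$ and column matrices on $\mathbb R^D\otimes\mathbb R^E$, with $\|\Sigma-I\|_F^2\le\eta E$, that have the following property. Every subspace $\mathcal S\subseteq\mathbb R^{D\times D}$ has a mask test with these column matrices such that*

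1. *$\operatorname{acc}(A)\le4\|\Pi_{\mathcal S\otimes I_E}A\|_F^2+\eta\|A\|_F^2$ for all $A$;*
2. *$\operatorname{rej}(A)\le\eta\|A\|_F^2$ for all $A\in\mathcal S\otimes I_E$.*

*If $\mathcal S$ is rational, the test can be chosen with algebraic entries.*

*Proof.* See Appendix A-B. □

The dimension $E$ grows very quickly with $D$. We therefore apply the theorem only to blocks of constant size.

### B. A Hard Problem with Block Constraints

We use the PCP theorem in the following form [20]. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas (YES) from formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses (NO). Each clause has three distinct variables, and each variable occurs in at most five clauses.

**Definition 4.** *A block system on $[N_0]$ consists of $C$ partitions of $[N_0]$, whose parts are called blocks and are counted with multiplicity. Each ordered pair of intersecting blocks carries a rational subspace $\mathcal S_{RR'}\subseteq\mathbb R^{R\times R'}$. For an $N_0\times N_0$ matrix $A$, put*

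$$\operatorname{val}(A)=C^{-2}\sum_{R\cap R'\ne\emptyset}\|\Pi_{\mathcal S_{RR'}}A[R,R']\|_F^2 .$$

**Theorem 4.** *For every $\delta>0$, a formula can be mapped in polynomial time to a block system and an integer $r_0\ge cN_0$ such that:*

- *YES: some diagonal 0/1 matrix $Z_0$ of rank $r_0$ has $Z_0[R,R']\in\mathcal S_{RR'}$ for all intersecting $R,R'$;*
- *NO: $\operatorname{val}(A)\le\delta\|A\|\|A\|_*$ for all $A$.*

*The constants $c\in(0,1]$ and $C$, a bound on the block sizes, and a finite list containing all the subspaces depend only on $\delta$.*

*Proof.* See Appendix A-C. □

### C. From Blocks to Entries

**Theorem 5.** *For every $\delta\in(0,1)$, a formula can be mapped in polynomial time to matrices $U\in\mathbb R^{m\times N}$ and $V\in\mathbb R^{n\times N}$, a set $S$ of entries, and an integer $r$. Here $\|U\|,\|V\|\le1$, $m,n=O_\delta(N)$, $r=\Omega_\delta(N)$ and $\|UV^T\|_F^2\ge N/2$. Moreover:*

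- *YES: some $Z$ with $\|Z\|\le1$ and $\operatorname{rank}Z\le r$ satisfies $\langle UV^T,Z\rangle\ge(1-\delta)r$ and $\|\mathcal P_{S^c}Z\|_F^2\le\delta r$;*
- *NO: $\|\mathcal P_S(UAV^T)\|_F^2\le\delta\|A\|\|A\|_*$ for all $A$.*

*The entries of $U$ and $V$ are computable to any polynomial number of bits in polynomial time.*

*Proof.* Apply Theorem 4 with parameter $\delta/20$, and put $\eta=c\delta/20$.

Each block meets a bounded number of blocks. Greedy coloring therefore gives a constant power of two $D$ and injections $R\to[D]$ such that distinct blocks meeting a common block have disjoint images. Let $J_R:\mathbb R^{N_0}\to\mathbb R^D$ restrict a vector to $R$ and then apply the injection. Then $\sum_RJ_R^TJ_R=CI$.

For each $R$, let $\mathcal S_R\subseteq\mathbb R^{D\times D}$ be the sum of the embedded subspaces $\mathcal S_{RR'}$. The summands occupy disjoint columns. Theorem 3 gives a test $(P^R_i,Q_j)$ for $\mathcal S_R$.

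Put $N=N_0E$, $r=r_0E$ and $\tilde J_R=J_R\otimes I_E$. Define a test on $\mathbb R^N$ with row and column matrices

$$C^{-1}\tilde J_R^TP_i^R\tilde J_R,\qquad C^{-1}\tilde J_{R'}^TQ_j\tilde J_{R'} .$$

Relate $(R,i)$ to $(R',j)$ when the blocks intersect and $i\sim j$ in the test for $\mathcal S_R$. For this test, $\Sigma-I$ is an average of $C$ block diagonal matrices with at most $N_0$ blocks each. Hence $\|\Sigma-I\|_F^2\le\eta N$.

For an $N\times N$ matrix $A$, let $\bar A$ be the average of its $E$ diagonal slices of size $N_0\times N_0$. Then $\bar A\otimes I_E$ is the projection of $A$ onto $\mathbb R^{N_0\times N_0}\otimes I_E$. Also $\|\bar A\|\le\|A\|$, $E\|\bar A\|_*\le\|A\|_*$, and

$$\sum_{R,R'}\|\tilde J_RA\tilde J_{R'}^T\|_F^2=C^2\|A\|_F^2.$$

In the NO case, Theorem 3 gives

$$\operatorname{acc}(A)\le4E\operatorname{val}(\bar A)+\eta\|A\|_F^2\le\tfrac\delta4\|A\|\|A\|_* . \tag{4}$$

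In the YES case, the rank-$r$ projection $\Pi=Z_0\otimes I_E$ vanishes on pairs of disjoint blocks. Hence $\operatorname{rej}(\Pi)\le\eta r$.

Obtain $U,V_0$ as in (3), using the square roots of the constant-size matrices $P_i^R$ and $Q_j$. They have $O(N)$ rows, with entries from a fixed finite set of algebraic numbers. Put $V=2V_0(I+\Sigma)^{-1}$. Then

$$I-V^TV=(I-\Sigma)^2(I+\Sigma)^{-2},\qquad \|V-V_0\|_F\le\tfrac12\|\Sigma-I\|_F .$$

Thus $\|V\|\le1$ and $\operatorname{tr}(I-V^TV)\le\eta N$, which gives $\|UV^T\|_F^2\ge N/2$. The NO statement is (4) applied to $2A(I+\Sigma)^{-1}$. For the YES statement take $Z=U\Pi V^T$. It satisfies

$$\langle UV^T,Z\rangle=\operatorname{tr}(\Pi V^TV)\ge r-\eta N,\qquad \|\mathcal P_{S^c}Z\|_F\le\sqrt{\eta r}+\tfrac12\sqrt{\eta N}.$$

These bounds suffice because $\eta N\le\delta r/20$. □

### D. Proof of Theorem 2

The next lemma replaces small weights by missing entries.

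**Lemma 2.** *Fix $g$, $\mu$ and a dyadic $w>0$. Let $f$ be an $m\times n$ instance with weights in $\{w,1\}$ and $f(0)\ge1$. In time polynomial in $m,n,f(0)$, one can sample an instance $\hat f$ with weights in $\{0,1\}$ and the same $\mu$ such that, with probability at least $0.99$:*

1. *every $Z$ has a counterpart $\hat Z$ with the same nonzero singular values and $|\hat f(\hat Z)-f(Z)|\le f(Z)/f(0)$;*
2. *if $f+G_g\ge f(0)$ everywhere, then $\hat f+G_g\ge f(0)-2$ everywhere.*

*Proof.* See Appendix A-D. □

*Proof of Theorem 2.* First let $w>0$, and put $\theta=\theta_L(g)$. Choose $\sigma>0$ and a rational $b$ with

$$h(\sigma)/\sigma+L_0\sigma/2<b<\theta .$$

Choose $\delta$ so small that

$$c_1:=b(1-\delta)\sigma-h(\sigma)-\frac{(L_0+L\delta)\sigma^2}2>0,\qquad \frac{\delta\theta}{2L_0}\le\frac{\theta-b}L . \tag{5}$$

Apply Theorem 5 and put $B=UV^T$. Set $w_{ij}=w$ on $S$, $w_{ij}=1$ elsewhere, and $M_{ij}=bB_{ij}/w_{ij}$. Then $f(0)=\Theta(N)$ and

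$$f(X)=f(0)+q(X)-b\langle B,X\rangle,\qquad q(X)=\tfrac{L_0}2\|\mathcal P_SX\|_F^2+\tfrac L2\|\mathcal P_{S^c}X\|_F^2 .$$

In the YES case,

$$F_h(\sigma Z)\le f(\sigma Z)+rh(\sigma)\le f(0)-c_1r . \tag{6}$$

In the NO case, take any $X$. Let $Y=U^TXV$ have singular values $y_i$, so that $y_i\le\sigma_i(X)$. Let $A$ have the singular vectors of $Y$ and the singular values $a_i=\min\{Ly_i,\theta\}$. Monotonicity of $g$ and the definition of $\theta$ give

$$g(y_i)\ge g(a_i/L)\ge\frac{\theta a_i}L-\frac{a_i^2}{2L}=(\theta-a_i)y_i+\frac{a_i^2}{2L}.$$

We have $\langle B,X\rangle=\operatorname{tr}Y\le\sum_i y_i$ and $y_i\ge a_i/L$. Therefore

$$b\langle B,X\rangle-G_g(X)\le\langle Y,A\rangle-\frac{\|A\|_F^2}{2L}-\frac{\theta-b}L\|A\|_* .$$

Young's inequality on each entry, Theorem 5 and $\|A\|\le\theta$ give

$$\langle Y,A\rangle=\langle X,UAV^T\rangle\le q(X)+\frac{\|A\|_F^2}{2L}+\frac{\delta\theta}{2L_0}\|A\|_* .$$

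By (5), the last two displays imply

$$F_g(X)\ge f(0)\quad\text{for all }X. \tag{7}$$

The gap between (6) and (7) is a constant fraction of $f(0)=\Theta(N)$. Rounding $M$ to inverse polynomial precision changes loss values of order $N$ by at most 1, because $\sqrt f$ is 1-Lipschitz in $M$. For a small enough $\varepsilon$, evaluating $F_g$ at a solution of (2) therefore distinguishes YES from NO.

If $w=0$, choose a dyadic $w'\in(0,1)$ with $\theta_{\mu+w'}(h)<\theta$. Carry out the construction with $w'$ and apply Lemma 2 before rounding. The value $f(0)$ and the bounds (6), (7) change by at most 2, so the gap persists. □

## V. Conclusion

Assuming NP ⊄ BPP, we identified every concave benchmark that a polynomial-time algorithm can meet in the completion model of [1]. The best one is a multiple of the nuclear norm. We also found the exact dilation threshold for ridge and weighted losses under the jump condition. The lower bounds concern adversarial data and ranks that grow with the dimension. They leave room for the gains observed in practice, but show that a stronger guarantee of the form (2) needs further assumptions on the instance.

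## Appendix A

Auxiliary symbols are local to each subsection.

### A. Proof of Theorem 1

Clearly $0\le\bar g\le g$. We first show that $\bar g$ is concave. At a point $x>0$ with $\bar g(x)=g(x)$, a supporting line of $g$ supports $\bar g$ from above. Near any other positive point, $\psi$ is affine, so $\bar g$ is a concave parabola. A continuous function with a local upper supporting line at every point is concave. Since $\bar g(0)=0$, it follows that $\bar g(x)\le\kappa\bar g(x/\kappa)$ when $L_0>0$.

For $a>0$, we have $\psi(x)\le x(g(a)/a+La/2)$ if $x\le a$, and $g(x)\le xg(a)/a$ if $x\ge a$. Hence $\bar g(x)\le\theta_L(g)x$.

In both cases of the theorem, therefore, $\bar g\le\phi\le h$, and $\phi(x)+L_0x^2/2$ is convex and nondecreasing. A convex absolutely symmetric function of the singular values is convex [21]. Thus the subproblem in step 1 is $(L-L_0)$-strongly convex. Together with the two curvature bounds on $f$, this gives

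$$F_\phi(X_{k+1})\le F_\phi(Z)+\tfrac{L-L_0}2\big(\|Z-X_k\|_F^2-\|Z-X_{k+1}\|_F^2\big).$$

Taking $Z=X_k$ shows that the values do not increase. Summing over $k$ and using $L-L_0\le1$ gives $F_\phi(X_T)\le F_h(Z)+\|Z\|_F^2/(2T)$.

The minimum in step 3 is unchanged when $g$ is replaced by $\bar g$, because this replaces the objective by its convex envelope. It is therefore at most $\bar g(\sigma_i)$. Smoothness of $f$ and orthogonality of the matrices $u_iv_i^T$ give

$$F_g(\widehat X)\le f(X_T)+\sum_i\bar g(\sigma_i)\le F_\phi(X_T).$$

Finally, only matrices with $F_h(Z)\le f(0)$ matter in (2). They satisfy $\|Z\|_F\le f(0)/\theta_L(g)$ if $L_0=0$, and $L_0\|Z\|_F^2\le8f(0)$ if $L_0>0$. A polynomial $T$ suffices. □

### B. Proof of Theorem 3

Write $P\boxtimes Q$ for the operator $A\mapsto PAQ$. We first construct a test for multiples of the identity.

**Lemma 3.** *Let $q$ be a power of two. There is a mask test $(a_i,b_j,\sim)$ on $\mathbb R^{q^4}$ with*

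$$\sum_jb_j=I,\qquad \|b_j\|\le1/q,\qquad \sum_{i:\,i\sim j}\tau(a_i)=q^{-2}\ \text{ for every }j.$$

*The operator $\mathcal T=\sum_{i\sim j}a_i\boxtimes b_j$ fixes $I$ and has norm at most $2/q$ on the traceless matrices.*

*Proof.* Index the coordinates by $\mathbb F_q^{2\times2}$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Define symmetric involutions by $\mathsf S_xe_y=e_{y+x}$ and $\mathsf D_ze_y=\chi(z\cdot y)e_y$. They satisfy $\mathsf S_x\mathsf D_z=\chi(x\cdot z)\mathsf D_z\mathsf S_x$. The products $\mathsf S_x\mathsf D_z$ form an orthogonal basis of all matrices.

For $\alpha\in\mathbb F_q$, the vectors $\alpha_+=(1,\alpha)^T$ and $\alpha_-=(\alpha,1)^T$ are orthogonal. Hence each of the families

$$\{\mathsf S_{\alpha_+c^T},\mathsf D_{\alpha_-c^T}:c\in\mathbb F_q^2\},\qquad \{\mathsf S_{c\beta_+^T},\mathsf D_{c\beta_-^T}:c\in\mathbb F_q^2\}$$

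commutes. Choose an orthonormal joint eigenbasis for each family. The row matrices are $uu^T/q$, where $u$ runs through the bases for all $\alpha$. The column matrices are $vv^T/q$, where $v$ runs through the bases for all $\beta$.

The two families share $\mathsf S_{\lambda\alpha_+\beta_+^T}$ and $\mathsf D_{\lambda\alpha_-\beta_-^T}$ for $\lambda\in\mathbb F_q$. Relate $u$ and $v$ when their eigenvalues agree on these shared operators. The shared operators generate an abelian group of order $q^2$ whose nonidentity elements are traceless. Each joint eigenspace thus has relative dimension $q^{-2}$, which proves the trace identity.

The operator $\mathcal T$ is the average over $\alpha,\beta$ of the projection onto the commutant of the shared operators. Therefore $\mathsf S_x\mathsf D_z$ is an eigenvector, with eigenvalue

$$\Pr_{\alpha,\beta}\big[\alpha_+^Tz\beta_+=0\ \text{and}\ \alpha_-^Tx\beta_-=0\big].$$

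If $(x,z)\neq0$, one of these expressions is a nonzero polynomial of degree at most one in each variable. The probability is then at most $2/q$. □

We now prove the theorem in four steps.

*Step 1: a test whose column matrix may depend on the row.* Let $E_1$ be a large power of two and put $K=DE_1$. Tensor an orthonormal basis of $\mathcal S$ with $I_{E_1}$ to get matrices $H_1,\dots,H_s$, where $s\le D^2$.

Let $u$ be uniform in $\{\pm1\}^K$. The Gram matrix of the vectors $H_l^Tu/\sqrt{E_1}$ is an average of $E_1$ independent matrices with mean $I$ and entries bounded by $D$. Call $u$ *good* if this Gram matrix is at least $I/2$. The probability that $u$ is not good tends to zero as $E_1\to\infty$, uniformly in $\mathcal S$.

For good $u$, let $N_u$ be the projection onto the span of the vectors $H_l^Tu$. Otherwise let $N_u=0$. In both cases $N_u\preceq\frac2{E_1}\sum_lH_l^Tuu^TH_l$. With $\operatorname{vec}A=\sum_{s',t}A_{s't}\,e_{s'}\otimes e_t$, put

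$$\mathcal N=\mathbb E\,[uu^T\otimes N_u],\qquad \nu(A)=(\operatorname{vec}A)^T\mathcal N\operatorname{vec}A=\mathbb E\|N_uA^Tu\|^2 .$$

Then $0\preceq\mathcal N\preceq I$. The inequality $\mathbb E(u^TCu)^2\le(\operatorname{tr}C)^2+2\|C\|_F^2$, applied to $C=H_lA^T$, gives for large $E_1$

$$\nu(A)\le2\|\Pi_{\mathcal S\otimes I}A\|_F^2+\frac{4D^2}{E_1}\|A\|_F^2\le2\|\Pi_{\mathcal S\otimes I}A\|_F^2+\frac\eta2\|A\|_F^2 . \tag{8}$$

If $A\in\mathcal S\otimes I_{E_1}$, then $N_uA^Tu=A^Tu$ for good $u$, and $\|A^Tu\|^2\le D\|A\|_F^2$ for all $u$. For large $E_1$, therefore,

$$\nu(A)\ge(1-\eta)\|A\|_F^2\qquad(A\in\mathcal S\otimes I_{E_1}). \tag{9}$$

*Step 2: the mask test.* Take a power of two $q\ge\max\{K,\,10DK^2/\eta\}$ and the test of Lemma 3. Our space is the tensor product of:

- a *data* factor $\mathbb R^K$;
- a *control* factor $\mathbb R^{q^4}$;
- one *port* $\mathbb R^{q^4}$ for each column index $l$ of Lemma 3.

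Split each port as $\mathbb R^K\otimes\mathbb R^{q^4/K}$, and call the first factor its *head*. Let $E_2$ be the dimension of the control and all ports together, and put $E=E_1E_2$. Matrices act as the identity on factors that are not mentioned.

A row index is $(u,i,(o_l)_l)$. Its matrix is $2^{-K}uu^T$ on the data and $a_i$ on the control. Its factor on port $l$ depends on whether $i\sim l$:

- If $i\sim l$, then $o_l\in\{0,1\}$. The factor on the head is $N_u$ for $o_l=1$ and $I-N_u$ for $o_l=0$.
- If $i\not\sim l$, then $o_l$ is a row index of Lemma 3, and the factor is $a_{o_l}$.

These row matrices sum to $I$.

A column index is $(j,(o'_l)_{l\ne j})$, where all components are column indices of Lemma 3. Its matrix is $b_j$ on the control and $b_{o'_l}$ on each port $l\ne j$. On the data and the head of port $j$ it is

$$\Theta_j=K\omega\omega^T,\qquad \omega=\sum_{t=1}^Ke_t\otimes e_t .$$

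The column matrices do not depend on $\mathcal S$, and $\Sigma-I=\sum_jb_j\otimes(\Theta_j-I)$. The normalized partial trace of $\Theta_j$ over port $j$ is $I$, so these summands are orthogonal. Hence

$$\tau\big((\Sigma-I)^2\big)=(K^2-1)\sum_j\tau(b_j^2)\le K^2/q,$$

which gives $\|\Sigma-I\|_F^2\le\eta E$.

Relate a row and a column when $i\sim j$, $o_j=1$, and $o_l\sim o'_l$ for every $l$ with $i\not\sim l$. Then $\operatorname{acc}$ is the quadratic form of

$$\mathcal M=\sum_{i\sim j}(a_i\boxtimes b_j)\otimes(\mathcal N_j\boxtimes\Theta_j)\otimes\bigotimes_{l:\,i\not\sim l}\mathcal T_l . \tag{10}$$

Here $\mathcal N_j$ is $\mathcal N$ on the data and the head of port $j$, and $\mathcal T_l$ is $\mathcal T$ on port $l$.

*Step 3: matrices of the form $A\otimes I_{E_2}$.* Since $(A\otimes I_K)\omega=\operatorname{vec}A$, every $K^2\times K^2$ matrix $C$ satisfies

$$\langle A\otimes I_K,\;C(A\otimes I_K)K\omega\omega^T\rangle=K(\operatorname{vec}A)^TC\operatorname{vec}A .$$

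Use this with $C=\mathcal N$ in (10), together with $\mathcal TI=I$ and $\sum_{i\sim j}\tau(a_ib_j)=1$. Use it also with $C=I$ in $I\boxtimes\Sigma$. We obtain

$$\operatorname{acc}(A\otimes I_{E_2})=E_2\,\nu(A),\qquad (\operatorname{acc}+\operatorname{rej})(A\otimes I_{E_2})=E_2\|A\|_F^2 . \tag{11}$$

With (9), this proves the second statement of the theorem.

*Step 4: the orthogonal complement.* Since $\mathcal N_j\boxtimes\Theta_j\preceq K^2I$, we have $\mathcal M\preceq K^2\mathcal M'$, where

$$\mathcal M'=\sum_{i\sim j}(a_i\boxtimes b_j)\otimes\bigotimes_{l:\,i\not\sim l}\mathcal T_l .$$

Split the matrices on each port into scalar and traceless ones. This decomposes the matrix space into orthogonal subspaces that are invariant under $\mathcal M'$.

On the subspace where every port is scalar, $\mathcal M'$ acts as $\mathcal T$ on the control. Its norm on the part with traceless control is at most $2/q$.

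On a subspace where some port $l$ is traceless,

$$\mathcal M'\preceq\tfrac2qI+\mathcal H_l,\qquad \mathcal H_l=\sum_{(i,j):\,i\sim j,\ i\sim l}a_i\boxtimes b_j .$$

The compression of $\mathcal H_l$ to the scalar matrices is at most $\sum_{i\sim l}\tau(a_i)=q^{-2}$. Its compression to the traceless matrices is at most $2/q$, because $\mathcal H_l\preceq\mathcal T$. The norm of a positive semidefinite operator is at most the sum of the norms of its two diagonal blocks. Thus $\mathcal M'\preceq(5/q)I$ on this subspace.

Consequently $\operatorname{acc}(A')\le(5K^2/q)\|A'\|_F^2$ whenever $A'$ is orthogonal to all matrices $A\otimes I_{E_2}$. Since $\sqrt{\operatorname{acc}}$ is a seminorm, (11) gives

$$\operatorname{acc}(A\otimes I_{E_2}+A')\le2E_2\,\nu(A)+\eta\|A'\|_F^2 .$$

Now (8) proves the first statement. For rational $\mathcal S$, all bases above can be chosen algebraic. □

### C. Proof of Theorem 4

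The first lemma encodes labels by 0/1 vectors, so that any bounded vector correlates mainly with a bounded number of labels.

**Lemma 4.** *For every $\beta>0$ there is an integer $t$ with the following property. For every $s$ there are nonzero, mutually orthogonal rational vectors $z_0,\dots,z_s$ in some $\mathbb R^d$, with $\|z_1\|=\dots=\|z_s\|$ and $z_0+z_a\in\{0,1\}^d$ for $a\ge1$. If $\|y\|_\infty\le1$ and $x_a=\langle y,z_a\rangle/\|z_a\|$, then*

$$x_0^2+\|x'\|^2\le\beta\|y\|_1,$$

*where $x'$ is $(x_1,\dots,x_s)$ with its $t$ entries of largest modulus set to zero.*

*Proof.* Fix $J$ and put $t=4^J$. For $1\le j\le2J$ let

$$\pi_j=2^{-j},\qquad \nu_j=2^{j+\min(j,J)}.$$

Take a measure space with $2J$ layers. Layer $j$ has mass $\nu_j$ and carries independent Bernoulli variables $\xi_1,\dots,\xi_s$ of mean $\pi_j$. The claim is unchanged when the measure is rescaled. We may therefore clear denominators and repeat points to obtain counting measure, while computing with the masses $\nu_j$.

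On layer $j$, put $z_0=\pi_j$ and $z_a=\xi_a-\pi_j$. These functions are orthogonal, and

$$\nu_j\pi_j^2\le1,\qquad \nu_j\pi_j\le2^J,\qquad \|z_0\|^2\ge J,\qquad \|z_a\|^2\ge J2^{J-1}\quad(a\ge1).$$

Let $m=\|y\|_1$, and let $m_j\le\min(m,\nu_j)$ be the contribution of layer $j$. Since $\nu_{j+1}\ge2\nu_j$, geometric sums over $\nu_j\le m$ and $\nu_j>m$ give

$$\sum_jm_j^{3/4}\nu_j^{-1/4}\le10\sqrt m . \tag{12}$$

Because $m_j\pi_j\le m_j^{3/4}\nu_j^{-1/4}$, it follows that $x_0^2\le100m/J$.

Bessel's inequality gives $\sum_a x_a^2\le m$, so $\|x'\|_\infty^2\le m/t$. On layer $j$, the function $\zeta=\sum_ax'_az_a$ has fourth moment at most

$$3\pi_j^2m^2+\pi_jm^2/t\le4\pi_j^2m^2 .$$

Hölder's inequality on each layer and (12) give

$$\|z_1\|\,\|x'\|^2=\langle y,\zeta\rangle\le\sum_jm_j^{3/4}(4\nu_j\pi_j^2m^2)^{1/4}\le10m\sqrt{2^{J+1}} .$$

Hence $\|x'\|^2\le20m/\sqrt J$. Take $J$ large. □

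Next we encode the formula, which has $n$ clauses. Join two clauses if they share a variable, and add the edges of a bounded-degree expander. The result is a simple graph of constant maximum degree $\Delta$. For a constant $\gamma_1>0$, every vector $c$ with mean $\bar c$ satisfies

$$\sum_{uv}(c_u-c_v)^2\ge\gamma_1\sum_v(c_v-\bar c)^2 .$$

The *labels* of a clause are its seven satisfying assignments. Consider an edge $e=uv$ and an assignment $\alpha$ to its shared variables, with one empty assignment if there are none. Let $n_{e,\alpha}\in\mathbb R^{[n]\times[7]}$ be $+1$ on the labels of $u$ extending $\alpha$, $-1$ on the labels of $v$ extending $\alpha$, and zero elsewhere.

For fixed $e$, these vectors have disjoint supports of size at most 14. Let $\Lambda_e$ be the projection onto their span, and put $\Lambda=\sum_e\Lambda_e$. The label indicator of a satisfying assignment lies in the kernel of every $\Lambda_e$.

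**Lemma 5.** *There are constants $C_0\in\mathbb N$ and $\rho<1$, with $C_0\ge2\Delta$, such that $W=I-C_0^{-2}\Lambda$ has the following property in the NO case. For every $k$ and every $x=(x_v)_{v\in[n]^k}$ with $x_v\in\mathbb R^{[7]^k}$,*

$$\|W^{\otimes k}x\|\le\rho^k\Big(\sum_v\|x_v\|_1^2\Big)^{1/2}.$$

*Proof.* First let $k=1$, and let $x$ put a value $c_v\ge0$ on a single label of each clause $v$. An edge with consistent labels contributes at least $(c_u-c_v)^2/14$ to $x^T\Lambda x$. Any other edge contributes at least $(c_u^2+c_v^2)/14$.

Let $B$ be the set of clauses on inconsistent edges. The labels outside $B$ come from one assignment, so $|B|\ge\gamma_0n$. We have

$$14\,x^T\Lambda x\ge\max\Big\{\gamma_1\sum_v(c_v-\bar c)^2,\ \sum_{v\in B}c_v^2\Big\},\qquad \gamma_0n\bar c^2\le2\sum_{v\in B}c_v^2+2\sum_v(c_v-\bar c)^2 .$$

Hence $x^T\Lambda x\ge\gamma_2\|x\|^2$ for a constant $\gamma_2\in(0,1)$.

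Choose $C_0\ge2\Delta$ so that $\epsilon=C_0^{-2}\le\gamma_2/\Delta^2$. Obtain $\Lambda^\sharp$ from $\Lambda$ by replacing each off-diagonal entry by minus its modulus. Absolute row sums give $\|\Lambda^\sharp\|\le\Delta$, and the entrywise modulus of $W$ is $|W|=I-\epsilon\Lambda^\sharp$.

Entries of $\Lambda$ between different clauses are nonpositive. Therefore $x^T\Lambda^\sharp x=x^T\Lambda x$ for our $x$, and

$$\|\,|W|x\|^2\le(1-2\epsilon\gamma_2+\epsilon^2\Delta^2)\|x\|^2\le\rho^2\|x\|^2,\qquad \rho^2=1-\epsilon\gamma_2 .$$

Let $\Gamma$ be the map that sums the entries of each clause. Every $x\ge0$ is a convex combination of single-label vectors with the same image under $\Gamma$. Thus $\|\,|W|x\|\le\rho\|\Gamma x\|$ for all $x\ge0$.

Both $|W|$ and $\Gamma$ preserve nonnegativity, so we may apply this inequality to one tensor factor at a time. This gives

$$\|W^{\otimes k}x\|\le\big\|\,|W|^{\otimes k}|x|\,\big\|\le\rho^k\big\|\Gamma^{\otimes k}|x|\,\big\|. \qquad\square$$

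We now build the block system. Choose $\beta$ with $\beta+\sqrt\beta\le\delta/2$, and take $t$ from Lemma 4. Then choose $k$ with $\rho^k\sqrt t\le\delta/2$. Finally, take the vectors $z_a\in\mathbb R^d$ for $s=7^k$.

Properly color the edges with $C_0$ colors, some possibly unused. Each color partitions the clauses into the edges of that color and singletons. The common refinement of two such partitions consists of singletons unless the colors are equal. For a cell $T$ of the refinement, define $\mathcal K_T\subseteq\mathbb R^{T\times[7]}$ to be the kernel of $\Lambda_e$ if $T$ is an edge $e$, and the whole space otherwise. The average of $\sum_T\Pi_{\mathcal K_T}$ over ordered pairs of colors is $W$. In particular $0\preceq W\preceq I$.

Taking products gives $C=C_0^k$ partitions of $[n]^k$. For a product cell $T$, let $\mathcal K_T$ be the tensor product of the corresponding subspaces. The same average is now $W^{\otimes k}$.

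Use the index set $[n]^k\times[d]$, of size $N_0=n^kd$. The blocks are the parts of these partitions multiplied by $[d]$. Suppose $R\cap R'=T\times[d]$. Let $\mathcal S_{RR'}$ consist of the matrices supported on the diagonal positions of $R\cap R'$ whose diagonal has the form

$$y_v=c_vz_0+\sum_{a\ge1}x_{v,a}z_a\quad(v\in T),\qquad c\in\mathbb R^T,\ x\in\mathcal K_T .$$

These subspaces come from a finite list depending only on $\delta$.

In the YES case, label each $v\in[n]^k$ by the tuple $a(v)$ given by a satisfying assignment. Let $Z_0$ have diagonal $y_v=z_0+z_{a(v)}$. It satisfies all constraints, and its rank is $r_0=n^k\|z_0+z_1\|^2\ge N_0/d$.

In the NO case, let $\|A\|=1$ and let $y$ be the diagonal of $A$. Then $\|y\|_\infty\le1$ and $\|y\|_1\le\|A\|_*$. Put $x_{v,a}=\langle y_v,z_a\rangle/\|z_a\|$, and let $x$ collect the coefficients with $a\ge1$. We have $\|x\|^2\le\|y\|_1$ and

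$$\operatorname{val}(A)=\sum_vx_{v,0}^2+\langle x,W^{\otimes k}x\rangle .$$

Split each $x_v$ into its $t$ largest entries and the rest. Lemma 5 applies to the first part and Lemma 4 to the second. Therefore

$$\operatorname{val}(A)\le(\beta+\rho^k\sqrt t+\sqrt\beta)\|y\|_1\le\delta\|A\|_* .\qquad\square$$

### D. Proof of Lemma 2

Put $T=f(0)$ and $\zeta=w/(mnT)$. Let $s\in(0,1]$ be so small that

$$\Big(\sqrt T+\sqrt{LsT/(2g(1))}\Big)^2\le T+1 .$$

We can take $1/s$ polynomial in $T$. Put $k=\lceil T/(g(1)s)\rceil$ and $k'=(k+1)^2+1$.

Replace every entry by a $K\times K$ block, and write $\hat Z=Z\otimes\mathbf 1\mathbf 1^T/K$. The new data matrix is $\hat M$. Observe each entry of block $(i,j)$ independently with probability $w_{ij}$, and call the observed set $\Omega_{ij}$.

Let $\mathcal H$ be the family of sets of positive entries of $K\times K$ matrices of rank at most $k'$. We count these sets as in [23]. Warren's theorem [22] says that $a$ polynomials of degree at most two in $b\le a$ variables realize at most $(8ea/b)^b$ strict sign patterns. Apply it to the entries of a rank-$k'$ factorization, after subtracting a small constant to avoid zeros. This gives $|\mathcal H|\le(4eK)^{2k'K}$ for $K\ge2k'$.

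By Hoeffding's inequality,

$$\big|\,|\Omega_{ij}\cap H|-w_{ij}|H|\,\big|\le\zeta K^2\quad\text{for all }i,j\text{ and }H\in\mathcal H, \tag{13}$$

except with probability $2mn(4eK)^{2k'K}e^{-2\zeta^2K^2}$. A polynomially large $K$ makes this at most $0.01$. Assume (13) from now on.

The value $\hat f(\hat Z)$ is $f(Z)$ with $w_{ij}$ replaced by $|\Omega_{ij}|/K^2$. Applying (13) to the full block shows that the relative error is at most $\zeta/w\le1/T$. This proves the first statement.

For the second, suppose that $\hat f(Y)+G_g(Y)<T-2$. Delete the singular values of $Y$ below $s$. Since $g(x)\ge g(1)x$ on $[0,1]$, the deleted part has squared Frobenius norm at most $sT/g(1)$, and the remaining rank is at most $k$. The function $\sqrt{\hat f}$ is $\sqrt{L/2}$-Lipschitz. We may thus assume

$$\operatorname{rank}Y\le k,\qquad \hat f(Y)+G_g(Y)<T-1 .$$

Choose independent uniform $\alpha_i,\beta_j\in[K]$ and put $X_{ij}=KY_{(i,\alpha_i),(j,\beta_j)}$. Then $\mathbb E\|X\|_F^2=\|Y\|_F^2$. Restricting the SVD of $Y$ gives a decomposition $X=\sum_l\sigma_l(Y)\,u_lv_l^T$ with $\mathbb E\|u_l\|^2=\mathbb E\|v_l\|^2=1$. This decomposition need not be orthogonal, but Lemma 1 and Jensen's inequality give $\mathbb E\,G_g(X)\le G_g(Y)$.

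Let $\ell_{ij}(x)=\min\{(x-M_{ij})^2/2,\ T/w\}$. For every $z$, the entries $y$ of block $(i,j)$ of $Y$ with $(Ky-M_{ij})^2/2>z$ occupy a set in $\mathcal H$. Integrate (13) over $0\le z\le T/w$ and sum over the blocks. This gives

$$\mathbb E\Big[\sum_{i,j}w_{ij}\ell_{ij}(X_{ij})+\frac\mu2\|X\|_F^2+G_g(X)\Big]\le\hat f(Y)+G_g(Y)+\frac{mn\zeta T}w<T .$$

For some $X$ the bracket is below $T$. No truncation is active at this $X$, since a truncated term alone contributes at least $T$. Hence $F_g(X)<f(0)$, contrary to the hypothesis. □

### E. Proof of Corollary 3

For hardness, take $g(x)=x^0$ and $h=tg$. Then $\theta_w(h)=\sqrt{2tw}<\sqrt2=\theta_1(g)$, so the construction of Section IV-D applies. In the YES case, (6) shows that a solution $X$ of rank at most $tr$ has

$$F_g(X)\le f(\sigma Z)+tr+\varepsilon f(0)\le f(0)-c_1r/2$$

for small $\varepsilon$. In the NO case, (7) excludes this.

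For the algorithm, we use the spectral $k$-support relaxation [24]. Put

$$J(X)=f(X)+\frac w2\min_\vartheta\sum_i\sigma_i(X)^2\Big(\frac1{\vartheta_i}-1\Big),\qquad 0\le\vartheta_i\le1,\quad\sum_i\vartheta_i\le r,$$

where terms with $\sigma_i(X)=0$ are omitted. The function $f-\frac w2\|\cdot\|_F^2$ is convex. The function $\min_\vartheta\sum_i\sigma_i^2/\vartheta_i$ is convex and absolutely symmetric in $\sigma$. Hence $J$ is convex [21], and $J=f$ on matrices of rank at most $r$. Minimize $J$ to accuracy $\varepsilon f(0)$ by convex optimization, obtaining $X$ and $\vartheta$.

Put $\pi_i=\min\{1,\vartheta_i/w\}$, and place intervals of lengths $\pi_i$ consecutively on the line. Keep the $i$th term of the SVD of $X$, divided by $\pi_i$, when its interval meets a uniformly shifted copy of $\mathbb Z$. The result $X'$ has rank at most $\lceil r/w\rceil$ and mean $X$. Since $1/\pi_i-1\le w(1/\vartheta_i-1)$,

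$$\mathbb Ef(X')\le f(X)+\frac12\sum_i\sigma_i(X)^2\Big(\frac1{\pi_i}-1\Big)\le J(X).$$

The shift produces only linearly many distinct outcomes, so we can evaluate them all and return the best. □
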